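\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\dif{{\rm d}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mH{{\mathbb H}}
\def\mI{{\mathbb I}}
\def\sF{{\mathscr F}}
\def\sG{{\mathscr G}}
\def\sC{{\mathscr C}}
\def\sK{{\mathscr K}}
\def\fU{{\mathfrak U}}
\def\Gr{{\rm Gr}}
\def\dist{{\rm dist}}
\def\ini{{\rm in}}
\def\ter{{\rm ter}}
\allowdisplaybreaks

\title{\bf Classes of extended MF-AFBSDDEswCN defined by quadratic inequalities: existence implies uniqueness, and a transfer principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean-field anticipated forward-backward stochastic delayed differential equations with common noise (MF-AFBSDDEswCN) whose initial path is coupled to the backward component. We consider the class of all coefficients, regarded as maps between spaces of square-integrable random variables, whose increments satisfy given deterministic quadratic inequalities in mean. The inequalities include a Lipschitz bound and are concave in the increment of the coefficient, and the initial common information is atomless. For such a class we prove that four properties are equivalent: every system has a solution; every system has exactly one solution; a uniform a priori estimate holds; there is a deterministic quadratic multiplier, local in time. If the inequalities are even in the martingale integrands, the best stability constant of the class is the supremum, over all dimensions, of the constants for linear systems with random matrix coefficients. If the inequalities are strictly feasible, it is also the constant for deterministic McKean--Vlasov coefficients. If they involve only the current values of $(x,y,z)$, the class is solvable if and only if one deterministic linear change of unknowns makes all its members strictly monotone. Finally, we find the exact horizon-independent delay margin for a class of cocoercive feedback systems.
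\end{abstract}

\noindent{\bf Keywords:} Forward-backward equations; Anticipated; Delayed; Common noise; Domination-monotonicity; Method of continuity.

\section{Introduction}

Fix $0<\theta\le T$. For $i=0,1$, let $(\Omega^i,\sF^i,\mathbb P^i)$ be generated by a $d$-dimensional Brownian motion $B^i$ on $[0,T]$ and an independent random variable $\eta^i$, uniform on $[0,1]$. The pair $(\eta^0,B^0)$ is the common noise and $(\eta^1,B^1)$ is the idiosyncratic noise. We work on the completed product space and put $B=(B^0,B^1)$. The $\sigma$-field $\sF_t$ is generated by $\eta^0,\eta^1$, $B(s)$ for $s\le t$, and the null sets, and $\sF_t=\sF_0$ for $t<0$. We write
\[
\mE_t=\mE[\,\cdot\,|\sF_t],\qquad \mE^c=\mE[\,\cdot\,|\eta^0,B^0],\qquad \bar\mE=\mE[\,\cdot\,|\eta^0].
\]

A coupled forward-backward stochastic differential equation (FBSDE) with Lipschitz coefficients may have no solution, or several. For degenerate equations, the usual remedy is to impose further inequalities on the increments of the coefficients. Examples are the weak coupling conditions of Antonelli \cite{An} and Pardoux and Tang \cite{PT}, the monotonicity conditions of Hu and Peng \cite{HP} and Peng and Wu \cite{PW}, and the domination-monotonicity conditions of Yu \cite{Yu}. Yong \cite{Yong} organized the underlying method of continuation around the notion of a bridge. This is a time-dependent quadratic form which carries solvability from one equation to another.

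These theorems have been extended one setting at a time. Mean-field terms, in the sense of Buckdahn et al.\ \cite{BLP}, were treated by Bensoussan et al.\ \cite{BYZ}, Tian and Yu \cite{TY} and, with jumps, Feng and Garry \cite{FG}. Ahuja et al.\ \cite{ARY} included common noise by regarding the coefficients as maps of random variables. Control problems with delay lead to the anticipated equations of Peng and Yang \cite{PY}. Wu \cite{Wu} recently combined all these features with nonlinear domination conditions and with a coupling through the whole initial path, assuming that the mean-field, delayed and anticipated couplings are sufficiently small.

These works give sufficient conditions, which leaves two questions. Which lists of inequalities make such a system solvable? And when does a theorem without mean-field terms already imply its mean-field version? We address them for the following System $(\pi)$:
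\begin{equation}\label{pi}
\begin{cases}
\dif x(t)=b(t,\fU(t))\dif t+\sigma(t,\fU(t))\dif B(t),& t\in[0,T],\\
\dif y(t)=f(t,\fU(t))\dif t+z(t)\dif B(t),\qquad u(t)=\chi(t,\fU(t)),& t\in[0,T],\\
x(t)=\ddot\Psi(t,\fU(t)),& t\in[-\theta,0),\\
x(0)=\Psi(y(0)),\qquad y(T)=\Phi(x(T)).
\end{cases}
\end{equation}
The unknown $(x,y,z,u)$ takes values in $\mR^n\times\mR^n\times\mR^{n\times2d}\times\mR^m$, where $m\ge0$. For $t\in[0,T]$, the vector $\fU(t)$ is a fixed list consisting of $x(t),y(t),z(t)$ and any selection from
\[
u(t);\qquad \bar\mE\xi(t),\ \mE^c\xi(t),\ \xi(t-\theta)\quad(\xi=x,y,z,u);\qquad \mE_t\xi(t+\theta)\quad(\xi=y,z,u).
\]
For $t<0$ it consists of $\mE_0y(t+\theta)$ and, optionally, $\bar\mE y(t+\theta)$. We set $y,z,u$ equal to zero outside $[0,T]$, since other prescribed values can be absorbed in the coefficients.

Each coefficient maps square-integrable random vectors to square-integrable random vectors. It may thus depend on $\omega$, on the value of its argument, and on its law or conditional law. For processes that do not involve $\eta^0$ we have $\bar\mE=\mE$, and stacking the two blocks of \cite{Wu} gives a system of the form \eqref{pi}. The unknown $u$ accommodates delayed controls.

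Our results relate to earlier work as follows. Firstly, the method of \cite{Yong} needs both a bridge and an equation already known to be solvable. We show that, for a class, the second requirement is automatic and a multiplier, which plays the role of the bridge, is necessary. This holds with delay, anticipation and a coupled initial path. The sharp criteria of Ma et al.\ \cite{MWZZ} rest on scalar comparison and concern equations without these features.

Secondly, Bansil and M\'esz\'aros \cite{BM} showed that several well-posedness results for mean field games reduce to monotonicity after a shear $y\mapsto y+\alpha x$. Theorem \ref{normal} shows that, within our framework and without delay, some linear change of unknowns always achieves this.

Thirdly, the separation argument in Lemma \ref{prior} is the lossless S-procedure of robust control, due to Megretski and Treil \cite{MT} and Shamma \cite{Sh}. The idea that repeating a system makes a scaling test exact goes back to Bercovici et al.\ \cite{BFT}, and Gram matrices are used in a similar way in \cite{RTBG}. To our knowledge, the new ingredients are a Fredholm alternative for \eqref{pi}, the two constructions that reproduce a general mean-field coefficient by simpler ones, and the monotone normal form.

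Under Assumption 1 below, our contributions are the following.
\begin{itemize}
\item If every system of a class has a solution, then all these solutions are unique and satisfy one common stability estimate. This happens if and only if the class has a deterministic multiplier (Theorem \ref{main}). No coupling is assumed small.
\item If the inequalities are even in $(z,\sigma)$, a dimension-free estimate for linear systems with random matrix coefficients implies well-posedness of the whole nonlinear mean-field class with common noise, with the same constant. If they are strictly feasible, deterministic McKean--Vlasov coefficients in the given dimension also determine this constant (Theorem \ref{transfer}).
\item If $m=0$ and $\fU=(x,y,z)$, the solvable classes are exactly those which become strictly monotone after one deterministic linear change of unknowns (Theorem \ref{normal}).
\item For cocoercive feedback with gains $L_1,L_2$ and an uncompensated lag $\theta$, the class is solvable on all horizons if and only if $\theta\sqrt{L_1L_2}\le2$ (Theorem \ref{lag}).
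\end{itemize}
These are statements about classes, not about a single equation. Hypotheses of other kinds, such as ellipticity, order preservation or Lasry--Lions monotonicity, are outside their scope.

\section{Notations}

For matrices, $\langle R,M\rangle={\rm Tr}(R^\top M)$ and $|M|^2=\langle M,M\rangle$. A symmetric matrix $R$ is identified with its quadratic form $R(\cdot)$. Let $H$ be a real Hilbert space. For $v\in H^p$ and $w\in H^{p'}$, $\Gr(v,w)$ is the Gram matrix of the $p+p'$ components. For a quadratic form $q$ on $\mR^p\times\mR^{p'}$ we put
\[
q[v,w]:=\langle q,\Gr(v,w)\rangle .
\]
If $H=L^2(\Omega)$, then $q[v,w]=\mE\,q(v,w)$. Operators on $H$ act on $H^p$ componentwise.

Let $\mI=[-\theta,T]\cup\{\ini,\ter\}$. It carries Lebesgue measure plus unit masses at the two extra points, and this measure is written $\dif a$. Put $\sF_\ini=\sF_0$ and $\sF_\ter=\sF_T$. We denote by $\mH$ the space of measurable functions $a\mapsto w(a)\in L^2(\sF_a)$ with
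\[
\|w\|^2=\int_\mI\mE|w(a)|^2\dif a<\infty .
\]
The dimension of $w(a)$ is constant on each of the four pieces $[-\theta,0)$, $[0,T]$, $\{\ini\}$, $\{\ter\}$, and will be clear from the context.

Let $w\in\mH$ have on these pieces the entries
\[
x(t),\qquad (b(t),\sigma(t),f(t),u(t)),\qquad x(0),\qquad y(T).
\]
These data determine $(x,y,z)$ through $\dif x=b\,\dif t+\sigma\dif B$ and $\dif y=f\dif t+z\,\dif B$. Let $Gw\in\mH$ have the entries $\fU(t)$, $\fU(t)$, $y(0)$, $x(T)$. Then $G$ is a bounded linear operator. We write $p$ and $p'$ for the dimensions of $Gw(a)$ and $w(a)$.

Collect $\ddot\Psi$, $(b,\sigma,f,\chi)$, $\Psi$, $\Phi$ into maps $A_a:L^2(\sF_a)^p\to L^2(\sF_a)^{p'}$. We call $A=(A_a)$ a \emph{coefficient} if $A(v):=(A_a(v(a)))_a$ belongs to $\mH$ for every $v\in\mH$. System $(\pi)$ with additional forcing terms $\gamma\in\mH$ reads
\begin{equation}\label{op}
w=A(Gw)+\gamma .
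\end{equation}
By Doob's inequality, $\|w\|^2$ controls $\mE[\sup_{[0,T]}(|x|^2+|y|^2)+\int_0^T|z|^2\dif t]$. Thus estimates for $w$ give the usual estimates for solutions.

Finally, take finitely or countably many isometries $S_j$ of $L^2[0,1]$ whose ranges are mutually orthogonal and span the space. Let them act on the variable $\eta^0$. The operators $S_j$ and $S_j^*$ preserve adaptedness. They commute with $G$, because $G$ acts separately for each value of $\eta^0$.

\section{Assumptions}

\noindent{\bf Assumption 1.} We are given finitely or countably many quadratic forms $q_{a,j}$ on $\mR^p\times\mR^{p'}$. They are deterministic, Borel in $a\in\mI$ and uniformly bounded. The class $\sC$ consists of all coefficients $A$ such that, for a.e.\ $a$,
\begin{equation}\label{class}
\mE\,q_{a,j}\big(v-v',A_a(v)-A_a(v')\big)\ge0\quad\text{for all $j$ and all }v,v'\in L^2(\sF_a)^p .
\end{equation}
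We assume:
\begin{itemize}
\item[(i)] (Lipschitz condition) $q_{a,1}(v,w)=L^2|v|^2-|w|^2$ for a constant $L$;
\item[(ii)] (concavity) $q_{a,j}(0,w)\le0$ for all $a,j,w$;
\item[(iii)] $\sC$ is not empty.
\end{itemize}

By (ii), $\sC$ is convex. It is also invariant under adding $\gamma\in\mH$ to a coefficient.

\begin{rem}
Write $\Delta$ for increments, $W=(x,y,z)$ and $\aleph=(f,b,\sigma)$. Squared Lipschitz bounds, with a separate constant for each entry of $\fU$, are of the form \eqref{class}. So are monotonicity conditions, and the requirement that a coefficient have a prescribed deterministic linear part. Eliminating the adjoint function between a domination condition and a monotonicity condition gives inequalities such as
\[
|\Delta b|^2+|\Delta\sigma|^2\le C|\Delta x|^2-C\langle\Delta\aleph,\Delta W\rangle ,
\]
which are of this form too. One may add terms such as $|\Delta x(t-\theta)|^2-|\Delta x(t)|^2$, which telescope after integration in time.
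\end{rem}

The next two assumptions are used only in Section 5.

\medskip\noindent{\bf Assumption 2} (evenness). Each $q_{a,j}$ is unchanged when $\sigma$ and all entries of $\fU$ formed from $z$ are simultaneously multiplied by $-1$.

\medskip\noindent{\bf Assumption 3} (strict feasibility). There are $c_0>0$ and a deterministic Borel matrix function $K^0_a$ such that $q_{a,j}(v,K^0_av)\ge c_0|v|^2$ for all $a,j$ and $v\in\mR^p$.

\medskip
The Lipschitz bounds, the form $\langle\Delta\aleph,\Delta W\rangle$ and the domination inequality above are even. Assumption 3 always holds after $\delta|v|^2$, with any $\delta>0$, is added to all the forms; see Lemma \ref{gram}(3).

For a Hilbert space $H$, let $\sK_a(H)$ be the set of linear maps $K:H^p\to H^{p'}$ with $q_{a,j}[v,Kv]\ge0$ for all $j$ and $v$. With $N=p+p'$, put
\[
\Gamma_a=\{\Gr(v,Kv):\ K\in\sK_a(\mR^N),\ v\in(\mR^N)^p\}.
\]
The properties of these sets are proved in Lemma \ref{gram} of the Appendix. In particular, $\Gamma_a$ is a closed convex cone, and $\sC$ contains a deterministic matrix function $K^0$. The letters $c,C$ denote positive constants which may change from line to line.

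\section{Well-posedness of a class of extended MF-AFBSDDEswCN}

Assumption 1 is in force from now on.

\subsection{Prior estimates}

\begin{defn}
The \emph{stability constant} $\kappa\in(0,\infty]$ of $\sC$ is the infimum of the constants $C$ such that
\begin{equation}\label{est}
\|w-w'\|\le C\|\gamma-\gamma'\|
\end{equation}
whenever $A\in\sC$ and $w,w'$ solve \eqref{op} with forcing terms $\gamma,\gamma'$. A \emph{multiplier} for $\sC$ is a bounded, measurable, deterministic family of quadratic forms $R_a$ on $\mR^p\times\mR^{p'}$ such that
\begin{align}
&\mE\,R_a\big(v-v',A_a(v)-A_a(v')\big)\ge0&&\text{for all $A\in\sC$, a.e.\ $a$, and all }v,v',\label{M1}\\
&\int_\mI\mE\,R_a\big(Gw(a),w(a)\big)\dif a\le-\|w\|^2&&\text{for all }w\in\mH.\label{M2}
\end{align}
\end{defn}

Condition \eqref{M1} concerns the coefficients at one time and does not involve the equation. Condition \eqref{M2} does not involve the coefficients.

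\begin{lem}\label{prior}
The constant $\kappa$ is unchanged if only linear members of $\sC$ are used. It is finite if and only if $\sC$ has a multiplier.
\end{lem}

\begin{proof}
Let $A\in\sC$, $w,w'\in\mH$ and $\hat w=w-w'$. By Lemma \ref{gram}(2), the Gram matrix of $(G\hat w,A(Gw)-A(Gw'))(a)$ lies in $\Gamma_a$. By Lemma \ref{gram}(4), there is a linear $K\in\sC$ with $KG\hat w=A(Gw)-A(Gw')$. This proves the first assertion.

Let $R$ be a multiplier and $\hat\gamma=\gamma-\gamma'$. By \eqref{M1} and \eqref{M2},
\[
0\le\int_\mI\mE\,R_a(G\hat w,\hat w-\hat\gamma)\dif a\le-\|\hat w\|^2+C\|\hat\gamma\|(\|\hat w\|+\|\hat\gamma\|).
\]
Hence $\kappa<\infty$.

Conversely, let $\kappa<\infty$, and put $M_w(a)=\Gr(Gw(a),w(a))$. Given $w$, apply Lemma \ref{gram}(4) to $(Gw(a),w(a))$. This yields a linear $K\in\sC$ for which
\begin{equation}\label{dist}
\|w\|^2\le\kappa^2\|w-KGw\|^2\le C\kappa^2\int_\mI\dist(M_w(a),\Gamma_a)\dif a .
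\end{equation}
The set $\mathcal M=\{M_w:\|w\|=1\}\subset L^1(\mI)$ is convex. Indeed, if $\|w_1\|=\|w_2\|=1$, then $w=\sqrt\lambda\,S_1w_1+\sqrt{1-\lambda}\,S_2w_2$ has norm one and $M_w=\lambda M_{w_1}+(1-\lambda)M_{w_2}$.

Let $\mathcal R$ be the set of symmetric $R\in L^\infty(\mI)$ such that, a.e., $|R_a|\le1$ and $\langle R_a,\cdot\rangle\ge0$ on $\Gamma_a$. It is convex and weak$^*$ compact. For $M\in\mathcal M$, let $M'(a)$ be the point of the cone $\Gamma_a$ nearest to $M(a)$. The function $R=(M'-M)/|M'-M|$, with $0/0=0$, belongs to $\mathcal R$, and $-\langle R_a,M(a)\rangle=\dist(M(a),\Gamma_a)$.

A separately continuous bilinear function on a product of two convex sets, one of them compact, satisfies the minimax equality \cite{Sion}. By \eqref{dist},
\[
\max_{R\in\mathcal R}\inf_{M\in\mathcal M}\Big(-\int_\mI\langle R,M\rangle\dif a\Big)
=\inf_{M\in\mathcal M}\max_{R\in\mathcal R}\Big(-\int_\mI\langle R,M\rangle\dif a\Big)\ge\frac1{C\kappa^2}.
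\]
A maximizer multiplied by $C\kappa^2$ satisfies \eqref{M2}. It satisfies \eqref{M1} by Lemma \ref{gram}(2).
\end{proof}

\subsection{Method of continuity}

The method of continuity needs a solvable system to start from. The following Fredholm alternative supplies one, although $G$ is not compact.

\begin{lem}\label{fred}
Let $K$ be a bounded, deterministic Borel matrix function and let $F=I-KG$. If $F$ or $F^*$ is bounded below on $\mH$, then $F$ is invertible.
\end{lem}

\begin{proof}
Lemma \ref{qd} gives finite rank orthogonal projections $P_h$ such that $P_h\to I$ strongly and $\|P_hF-FP_h\|\to0$. Suppose $\|Fw\|\ge c\|w\|$ for all $w$. For small $h$, the operator $P_hFP_h$ is bounded below by $c/2$ on the range of $P_h$. This range has finite dimension, so the same bound holds for the adjoint:
\[
\|P_hF^*P_hw\|\ge\tfrac c2\|P_hw\|,\qquad w\in\mH .
\]
Letting $h\to0$, we see that $F^*$ is bounded below. Hence $F$ is invertible. The other case is symmetric.
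\end{proof}

\begin{lem}\label{cont}
Let $F_\alpha=F_0+\alpha\Lambda$, $\alpha\in[0,1]$, be maps between Hilbert spaces, with $\Lambda$ Lipschitz. Suppose $\|w-w'\|\le C\|F_\alpha(w)-F_\alpha(w')\|$ for all $\alpha,w,w'$. If $F_0$ is onto, then $F_1$ is bijective.
\end{lem}

\begin{proof}
If $F_\alpha$ is onto, the equation $F_{\alpha+\delta}(w)=\gamma$ is equivalent to $w=F_\alpha^{-1}(\gamma-\delta\Lambda(w))$. The right side is a contraction when $\delta C\,{\rm Lip}(\Lambda)<1$. Finitely many steps reach $\alpha=1$.
\end{proof}

\begin{thm}\label{main}
Under Assumption 1, the following statements are equivalent.
\begin{itemize}
\item[(1)] For every linear $A\in\sC$ and every $\gamma\in\mH$, equation \eqref{op} has at least one solution.
\item[(2)] For every $A\in\sC$ and every $\gamma\in\mH$, equation \eqref{op} has exactly one solution.
\item[(3)] The a priori estimate \eqref{est} holds uniformly on $\sC$, that is, $\kappa<\infty$.
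\item[(4)] The class $\sC$ has a multiplier.
\end{itemize}
\end{thm}

\begin{proof}
Lemma \ref{prior} gives (3)$\Leftrightarrow$(4), and (2)$\Rightarrow$(1) is trivial.

(3)$\Rightarrow$(2). The operator $I-K^0G$ is bounded below, so it is invertible by Lemma \ref{fred}. The segment $A^\alpha=K^0+\alpha(A-K^0)$ lies in $\sC$. Apply Lemma \ref{cont} to $F_\alpha(w)=w-A^\alpha(Gw)$.

(1)$\Rightarrow$(3). We claim that there is $C$ with
\begin{equation}\label{adj}
\|g\|\le C\|(I-AG)^*g\|\quad\text{for all linear $A\in\sC$ and all }g\in\mH .
\end{equation}
Otherwise there are linear $A^j\in\sC$ and unit vectors $g_j$ such that $(I-A^jG)^*g_j\to0$. The direct sum $A=\sum_{j\ge1}S_jA^jS_j^*$ is a linear member of $\sC$, and
\[
(I-AG)^*S_jg_j=S_j(I-A^jG)^*g_j\to0 .
\]
The adjoint of a surjective operator is bounded below, so this contradicts (1).

By \eqref{adj} and Lemma \ref{fred}, $(I-K^0G)^*$ is invertible. For a linear $A\in\sC$, apply Lemma \ref{cont} to $F_\alpha=(I-A^\alpha G)^*$. It follows that $I-AG$ is invertible, with inverse of norm at most $C$. By Lemma \ref{prior}, $\kappa\le C$.
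\end{proof}

We call $\sC$ \emph{well posed} when these statements hold.

\begin{rem}
Uniqueness for every member does not imply existence. Let the inequalities prescribe $\Delta\sigma=(t/T)\Delta z$ and $\Delta\Phi=\Delta x$, with all other increments zero. The homogeneous system gives $(1-t/T)z=0$ and has only the zero solution. If a nonzero constant is added to $\sigma$, there is no square-integrable solution.
\end{rem}

\section{Transfer principle}

The class $\sC$ allows arbitrary nonlocal dependence on $\omega$. We now show that two much smaller families already determine $\kappa$.

The first family consists of the linear systems with $k$ blocks, driven by the same $B$:
\begin{equation}\label{block}
w_j(a)=\sum_{i=1}^kK_{ji}(a,\omega)\,Gw_i(a)+\gamma_j(a),\qquad j=1,\dots,k .
\end{equation}
Here $K(a,\omega)\in\sK_a(\mR^k)$ is an adapted random matrix. Thus the inequalities are summed over the blocks and hold for each $\omega$. Let $\kappa_k$ be the best constant in \eqref{est} for this family, with the norm $(\sum_j\|w_j\|^2)^{1/2}$. If $\bar\mE$ and $\mE^c$ do not occur in $\fU$, then \eqref{block} is a linear system in dimension $nk$ with no mean-field term.

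The second family consists of the members of $\sC$ of McKean--Vlasov form
\[
A_a(v)=\alpha(a,v,\mathcal L(v)),
\]
where $\alpha$ is deterministic and $\mathcal L(v)$ is the law of $v$. The forcing terms remain arbitrary elements of $\mH$. Let $\kappa_{\rm law}$ be the best constant in \eqref{est} for this family.

\begin{thm}\label{transfer}
Let Assumption 1 hold.
\begin{itemize}
\item[(1)] Under Assumption 2, $\kappa=\sup_k\kappa_k$.
\item[(2)] Under Assumption 3, $\kappa=\kappa_{\rm law}$.
\end{itemize}
In each case, $\sC$ is well posed if and only if the right side is finite.
\end{thm}

\begin{proof}
The last assertion follows from Theorem \ref{main}. Clearly $\kappa_{\rm law}\le\kappa$. With $k$ isometries $S_j$, the substitution $w=\sum_jS_jw_j$ turns \eqref{block} into \eqref{op} with $A=\sum_{i,j}S_jK_{ji}S_i^*\in\sC$. Hence $\kappa_k\le\kappa$.

For the reverse inequalities, fix a linear $A\in\sC$ and $w\in\mH$. Put $v=Gw$ and $w'=Av$. By Lemma \ref{prior}, it suffices to bound $\|w\|$ by the relevant constant times $\|w-w'\|$.

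\medskip\noindent{\bf Step 1: almost independent copies driven by one noise.} Assume Assumption 2. For $i=0,1$, split the binary digits of $\eta^i$ to obtain independent uniform variables $\eta^i_j$, $j\ge1$. Put
\[
\varepsilon_j(t)={\rm sign}\sin(2^j\pi t/\theta),\qquad B_{(j)}=\int_0^\cdot\varepsilon_j\dif B .
\]
For a functional $\xi$ of $(\eta^0,\eta^1,B)$, let $\xi^{(j)}$ be the same functional of $(\eta^0_j,\eta^1_j,B_{(j)})$. This operation preserves laws and commutes with $\mE_t$, $\mE^c$ and $\bar\mE$.

Define $w_j,w_j'$ from $w^{(j)},w'^{(j)}$ by multiplying the $\sigma$-entry by $\varepsilon_j(t)$. Define $v_j$ from $v^{(j)}$ by multiplying all entries formed from $z$ by $\varepsilon_j(t)$. Since $\dif B_{(j)}=\varepsilon_j\dif B$ and $\varepsilon_j$ is $\theta$-periodic, we have $Gw_j=v_j$.

Fix $a$ and let $X=(v,w')(v,w')^\top(a)$, so that $\mE X\in\Gamma_a$. Consider the random matrix
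\[
M^k(a)=\frac1k\sum_{j=1}^k(v_j,w_j')(v_j,w_j')^\top(a)=\frac1k\sum_{j=1}^kO_jX^{(j)}O_j .
\]
Each $O_j$ is deterministic, and is either the identity or the sign change of Assumption 2. That sign change preserves $\Gamma_a$, so $\mE M^k(a)\in\Gamma_a$.

We claim that $\mE|M^k(a)-\mE M^k(a)|\to0$. By approximation in $L^1$, we may replace $X$ by a bounded continuous function of $\eta^0,\eta^1$ and finitely many values of $B$. For $i<j$, the pair $(B_{(i)},B_{(j)})$ is Gaussian, with cross covariances bounded by
\[
\sup_t\Big|\int_0^t\varepsilon_i\varepsilon_j\dif s\Big|\le\theta2^{-j}.
\]
Hence the covariances of the entries of $X^{(i)}$ and $X^{(j)}$ tend to zero as $j\to\infty$, uniformly in $i<j$. This proves the claim. Since $\mE|M^k-\mE M^k|\le2\mE|X|$, dominated convergence gives $\int_\mI\mE\,\dist(M^k(a),\Gamma_a)\dif a\to0$.

Now $M^k(a,\omega)$ is the Gram matrix of $k^{-1/2}(v_j,w_j')_{j\le k}$ in $H=\mR^k$. Apply Lemma \ref{gram}(4) at each $(a,\omega)$. For large $k$ we obtain an adapted $K(a,\omega)\in\sK_a(\mR^k)$ with
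\[
\frac1k\sum_j\Big\|w_j'-\sum_iK_{ji}Gw_i\Big\|^2=o(1).
\]
As $\|w_j\|=\|w\|$ and $\|w_j-w_j'\|=\|w-w'\|$, it follows that $\|w\|\le\kappa_k(\|w-w'\|+o(1))$. This proves (1).

\medskip\noindent{\bf Step 2: a process that records the noise.} Assume Assumption 3, and let $K^0$ be as there. Fix an integer $l\ge2$ and put $t_i=iT/l$. Let $\sG_i$ be the finite $\sigma$-field generated by the coordinates of $\eta^0,\eta^1,B(t_1),\dots,B(t_i)$, each rounded to $l^{-1}\mathbb Z\cap[-l,l]$. Let $\ell_i$ be an $\mR^n$-valued random variable generating $\sG_i$.

Take $\bar y=\ell_0$, $\bar z=0$ and $\bar u=0$ on $[0,T]$, and $\bar x=\ell_0$ on $[-\theta,t_1]$. For $1\le i<l$, let $\bar x$ move linearly from $\ell_{i-1}$ to $\ell_i$ on $[t_i,t_i+T/l^2]$ and then stay constant until $t_{i+1}$. This defines $\bar w\in\mH$. Put $\bar v=G\bar w$.

Let $\mathcal E$ be the union of the transition intervals and their translates by $\theta$. Its measure is at most $2T/l$. Outside $\mathcal E$, the function $\bar v$ is piecewise constant in $a$, and each $\bar v(a)$ takes finitely many values. Here we use that $\mE^c\ell_i$ and $\bar\mE\ell_i$ are functions of the rounded common variables. Moreover, $\sigma(\bar v(a))$ contains $\sG_i$ for $a\in[t_i,t_{i+1})\setminus\mathcal E$. It contains $\sG_0$ for $a<0$ and $a=\ini$, and $\sG_{l-1}$ for $a=\ter$.

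Define $Q_l$ on $\mH$ as $\mE[\,\cdot\,|\bar v(a)]$ outside $\mathcal E$ and as zero on $\mathcal E$. Testing on bounded continuous cylinder functions shows that $Q_l\to I$ strongly as $l\to\infty$.

\medskip\noindent{\bf Step 3: a McKean--Vlasov coefficient with a prescribed derivative.} Fix $\lambda\in(0,1)$. We construct a member of the second family whose G\^ateaux derivative at $\bar v$ is
\[
A^{l,\lambda}=K^0+\lambda Q_l(A-K^0)Q_l .
\]
On $\mathcal E$ take $\alpha(a,\xi,\mu)=K^0_a\xi$. Now fix $a\notin\mathcal E$ and omit it from the notation. Write $\bar\mu=\mathcal L(\bar v)=\sum_{j=1}^J\pi_j\delta_{c_j}$, with distinct $c_j$ and $\pi_j>0$. Choose smooth functions $\varphi_j$ with disjoint compact supports such that $\varphi_j=\pi_j^{-1/2}$ near $c_j$.

The map $V_0:\mR^J\to L^2(\sF_a)$, $V_0e_j=\varphi_j(\bar v)$, is an isometry with $V_0V_0^*=Q_l$. Let $D=V_0^*(A-K^0)V_0$, viewed as an array of $p'\times p$ matrices $D_{ij}$. For small $r>0$ choose a smooth function $\zeta:[0,\infty)\to[0,1]$ with $\zeta=1$ near $0$, $\zeta=0$ on $[r,\infty)$ and $|s\zeta'(s)|\le r$. This is possible because $\int_0^r\dif s/s=\infty$. With $W_2$ the Wasserstein distance, define
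\[
\alpha(\xi,\mu)=K^0\xi+\lambda\,\zeta(W_2(\mu,\bar\mu))\sum_{i,j}\varphi_i(\xi)D_{ij}\int\varphi_j(\xi')(\xi'-c_j)\,\mu(\dif\xi').
\]
The derivative of $\xi\mapsto\alpha(\xi,\mathcal L(\xi))$ at $\bar v$ is $K^0+\lambda V_0DV_0^*$, as required.

It remains to check \eqref{class}. Consider a segment $\xi_s=\xi_0+se$ in $L^2(\sF_a)^p$. The function $\rho(s)=W_2(\mathcal L(\xi_s),\bar\mu)$ is Lipschitz with constant $\|e\|_{L^2}$. The functions $\varphi_j(\xi)(\xi-c_j)$ and $(\xi-c_j)\otimes\nabla\varphi_j(\xi)$ are Lipschitz and vanish on the support of $\bar\mu$. Their values at $\xi_s$ therefore have $L^2$ norm at most $C\rho(s)$.

The variables $\varphi_j(\xi_s)$ are orthogonal, and their norms differ from $1$ by at most $C\rho(s)$. When $\rho(s)<r$, normalizing them gives an isometry $V_s$; otherwise put $V_s=V_0$. The product rule now gives, for a.e.\ $s$,
\[
\frac{\dif}{\dif s}\alpha(\xi_s,\mathcal L(\xi_s))=\big(K^0+\lambda\zeta(\rho(s))V_sDV_s^*\big)e+e_s',\qquad\|e_s'\|_{L^2}\le Cr\|e\|_{L^2}.
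\]
The constant $C$ does not depend on $r$, nor on $a$, since only finitely many laws $\bar\mu$ occur. By Lemma \ref{gram}(1),
\[
K^0+V_sDV_s^*=V_s(V_0^*AV_0)V_s^*+K^0(I-V_sV_s^*)\in\sK_a(L^2(\sF_a)).
\]
By concavity and Assumption 3,
\[
q_{a,j}\Big[e,\frac{\dif}{\dif s}\alpha(\xi_s,\mathcal L(\xi_s))\Big]\ge\big((1-\lambda)c_0-Cr\big)\|e\|_{L^2}^2\ge0
\]
for small $r$. Integrating in $s$ and using Jensen's inequality gives \eqref{class}.

Apply \eqref{est} for this coefficient to $\bar w+sw$ and $\bar w$, each with its own forcing term. Divide by $s$ and let $s\to0$. Dominated convergence gives $\|w\|\le\kappa_{\rm law}\|w-A^{l,\lambda}Gw\|$. Letting $l\to\infty$ and $\lambda\to1$ proves (2).
\end{proof}

Both restrictions in part (1) are needed. In the following examples $n=1$, $m=0$, $\fU=(x,y,z)$ on $[0,T]$, and the increments not mentioned are zero.

\begin{exa}[one dimension is not enough]
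Impose $|\Delta b|^2\le|\Delta x|^2$, $\Delta\Phi=\Delta x$ and $\Delta\Psi=-\Delta y$. For $k=1$ we have $x(T)=\varrho\,x(0)$ up to forcing terms, with $e^{-T}\le\varrho\le e^T$. The boundary conditions determine $(1+\mE_0\varrho)x(0)$, so $\kappa_1<\infty$ for all $T$. For $k=2$ and $T\ge\pi$, the drift can rotate $x(0)$ to $-x(0)$, so $\kappa_2=\infty$.
\end{exa}

\begin{exa}[evenness is needed]
Impose $\Delta\sigma=(\Delta x,0,\dots,0)$, $\Delta\Psi=\Delta y$ and $|\Delta\Phi|^2\le e^{-T}|\Delta x|^2$. Up to forcing terms, $x(T)=\varrho\,x(0)$ with $\varrho=\exp(B^0_1(T)-T/2)$. For a random matrix $\Phi$ as in \eqref{block}, the operator norm of $\mE_0[\varrho\Phi]$ is at most $e^{-T/2}<1$. Hence $\sup_k\kappa_k<\infty$. However, $\Phi(v)=e^{-T}\mE[\varrho v]$ defines a member of $\sC$, and its homogeneous system has a solution with $x(0)=y(t)=1$. Hence $\kappa=\infty$.
\end{exa}

\section{Application to systems without delay}

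In this section $m=0$ and $\fU(t)=(x,y,z)(t)$. The coefficients may still depend on laws and conditional laws. The initial path plays no role, and we remove $[-\theta,0)$ from $\mI$; the preceding proofs are unaffected. Write
\[
X=\binom xy,\qquad\beta=\binom bf,\qquad\Sigma=\binom\sigma z,
\]
so that $\dif X=\beta\,\dif t+\Sigma\,\dif B$. For $t\in[0,T]$, the pair $(Gw,w)(t)$ is a rearrangement of $(X,\beta,\Sigma)(t)$. At $\ini$ and $\ter$ it is a rearrangement of $X(0)$ and $X(T)$. Every square-integrable It\^o process $X$ arises from some $w\in\mH$.

\begin{thm}\label{normal}
In this setting, under Assumption 1, $\sC$ is well posed if and only if there are $c>0$ and a deterministic Lipschitz path $S:[0,T]\to GL(2n,\mR)$ with the following property. For every $A\in\sC$, the substitution
\[
\tilde X=SX,\qquad\tilde\beta=S'X+S\beta,\qquad\tilde\Sigma=S\Sigma
\]
transforms System $(\pi)$ into an equivalent system of the same form, whose coefficients are Lipschitz and satisfy
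\begin{equation}\label{mono}
\begin{aligned}
&\mE\big[\langle\Delta\tilde f,\Delta\tilde x\rangle+\langle\Delta\tilde b,\Delta\tilde y\rangle+\langle\Delta\tilde\sigma,\Delta\tilde z\rangle\big]\le-c\,\mE|\Delta(\tilde x,\tilde y,\tilde z)|^2,\\
&\mE\langle\Delta\tilde\Phi,\Delta\tilde x\rangle\ge c\,\mE|\Delta\tilde x|^2,\qquad
\mE\langle\Delta\tilde\Psi,\Delta\tilde y\rangle\le-c\,\mE|\Delta\tilde y|^2 .
\end{aligned}
\end{equation}
\end{thm}

\begin{proof}
For the class defined by \eqref{mono} and a Lipschitz bound, It\^o's formula for $\langle\Delta\tilde x,\Delta\tilde y\rangle$ gives \eqref{est}. By Theorem \ref{main}, each transformed system has a unique solution. This proves sufficiency. For necessity, let $R$ be a multiplier.

\medskip\noindent{\bf Step 1: a bridge.} We use the value function of a linear-quadratic problem, as in \cite{Wil,SLY}. Put $R^i=R+icI$. Since $G$ is bounded, \eqref{M2} allows us to choose $c>0$ such that
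\begin{equation}\label{conc}
\int_\mI\mE\,R^i_a(Gw,w)\dif a\le-c(\|w\|^2+\|Gw\|^2),\qquad i=1,2 .
\end{equation}
For $\xi\in\mR^{2n}$ define
\[
\Pi^i_t(\xi)=\sup_{\beta,\Sigma}\mE\Big[\int_t^TR^i_r(X,\beta,\Sigma)\dif r+R^i_\ter(X(T))\Big],\qquad X(t)=\xi .
\]
A process with $X(t)=0$ extends by zero to $[0,t]$. So by \eqref{conc} the functional is uniformly concave in $(\beta,\Sigma)$. Thus $\Pi^i_t$ is a quadratic form, bounded uniformly in $t$, and $\Pi^1\le\Pi^2$.

Expanding in an orthonormal basis of $L^2(\sF_s)$ shows that the value for a random initial state $X(s)$ is $\mE\,\Pi^i_s(X(s))$. With It\^o's formula this gives, for $t<s$,
\begin{equation}\label{dpp}
(\Pi^i_t-\Pi^i_s)(\xi)=\sup_{\beta,\Sigma}\mE\int_t^s\Big[R^i_r(X,\beta,\Sigma)+2\langle\Pi^i_sX,\beta\rangle+\langle\Pi^i_s\Sigma,\Sigma\rangle\Big]\dif r .
\end{equation}
Taking $\beta=0$ and $\Sigma=0$ yields $\Pi^i_s\le\Pi^i_t+C(s-t)I$. Hence $\Pi^i$ is differentiable a.e. Take constant $\beta,\Sigma$ in \eqref{dpp} and let $s\downarrow t$. For a.e.\ $t$ and all $\xi,\beta,\Sigma$ we get
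\begin{equation}\label{lmi}
(\Pi^i_t)'(\xi)+R^i_t(\xi,\beta,\Sigma)+2\langle\Pi^i_t\xi,\beta\rangle+\langle\Pi^i_t\Sigma,\Sigma\rangle\le0 .
\end{equation}

Use \eqref{lmi} with $i=2$ and $\xi=0$, together with $\Pi^1_s\le\Pi^2_r+C(s-r)I$ for $r\le s$. For small $s-t$, the integrand of \eqref{dpp} with $i=1$ is then at most $C|X|^2-\frac c4(|\beta|^2+|\Sigma|^2)$. Also
\[
\mE\int_t^s|X|^2\dif r\le C(s-t)\Big(|\xi|^2+\mE\int_t^s(|\beta|^2+|\Sigma|^2)\dif r\Big).
\]
Therefore $\Pi^1_t-\Pi^1_s\le C(s-t)I$ for small $s-t$, and $\Pi:=\Pi^1$ is Lipschitz.

We have $\Pi_T=R^1_\ter$, and $R^1_\ini+\Pi_0\le0$ by \eqref{conc}. Combine these facts and \eqref{lmi} with \eqref{M1}. The increments along the graph of any $A\in\sC$ satisfy
\begin{equation}\label{bridge}
\begin{aligned}
&\mE\big[\Pi'_t(\Delta X)+2\langle\Pi_t\Delta X,\Delta\beta\rangle+\langle\Pi_t\Delta\Sigma,\Delta\Sigma\rangle\big]\le-c\,\mE|\Delta(X,\beta,\Sigma)|^2\quad\text{a.e.},\\
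&\mE\,\Pi_T(\Delta X)\ge c\,\mE|\Delta X|^2\ \text{ at }\ter,\qquad\mE\,\Pi_0(\Delta X)\le-c\,\mE|\Delta X|^2\ \text{ at }\ini .
\end{aligned}
\end{equation}

\medskip\noindent{\bf Step 2: $\Pi_t$ has signature $(n,n)$.} Apply \eqref{bridge} to $K^0$ and deterministic vectors. For $X=0$, the matrices $\Sigma$ on the graph form a space $\mathcal N_t$ of dimension $2nd$, parametrized by $z$. On it, $\langle\Pi_t\Sigma,\Sigma\rangle\le-c|\Sigma|^2$. Hence $\Pi_t$ has at least $n$ eigenvalues $\le-c$, for a.e.\ $t$ and, by continuity, for all $t$. The terminal inequality shows that $\Pi_T$ also has $n$ positive eigenvalues.

Suppose $\Pi$ is singular somewhere. Let $t_*<T$ be the last such time, and let $X$ be a unit vector with $\Pi_{t_*}X=0$. For $t>t_*$ the signature is $(n,n)$, so $\mathcal N_t$ is a maximal negative subspace for a.e.\ such $t$. With this $X$ fixed and $z$ varying, $\Sigma$ runs through a translate of $\mathcal N_t$. Choose $z$ so that $\Sigma$ is $\Pi_t$-orthogonal to $\mathcal N_t$. Then $\langle\Pi_t\Sigma,\Sigma\rangle\ge0$, and \eqref{bridge} gives
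\[
\Pi'_t(X)\le-c+c^{-1}|\Pi_tX|^2\le-c/2\quad\text{for a.e.\ $t>t_*$ close to }t_* .
\]
Let $Y$ lie in the span of $n$ orthonormal eigenvectors of $\Pi_{t_*}$ with eigenvalues $\le-c$. For such $t$ and all $s\in\mR$,
\[
\Pi_t(sX+Y)\le-\tfrac c2(t-t_*)s^2+C(t-t_*)|s||Y|-\tfrac c2|Y|^2 .
\]
For small $t-t_*$, the form $\Pi_t$ is therefore negative definite on a space of dimension $n+1$. This is a contradiction.

\medskip\noindent{\bf Step 3: the change of unknowns.} Let $\mathcal J$ be the matrix of the form $X\mapsto\langle x,y\rangle$. By Step 2 there is an invertible $S(T)$ with $S(T)^\top\mathcal JS(T)=\Pi_T$. Solve $S'=\frac12S\Pi^{-1}\Pi'$ backwards. Both $S^\top\mathcal JS$ and $\Pi$ solve the linear equation $M'=\frac12\Pi'\Pi^{-1}M+\frac12M\Pi^{-1}\Pi'$. Hence $\Pi=S^\top\mathcal JS$.

Let $(\tilde v,\tilde w)$ be the transformed argument and value. Thus $\tilde v=(\tilde x,\tilde y,\tilde z)$ on $[0,T]$, $\tilde v=\tilde y$ at $\ini$, and $\tilde v=\tilde x$ at $\ter$. The map $(v,w)\mapsto(\tilde v,\tilde w)$ is linear and bounded, with bounded inverse. Since $\Pi=S^\top\mathcal JS$, the left sides of \eqref{bridge} are the left sides of \eqref{mono}. By the Cauchy--Schwarz inequality, for a.e.\ $a$,
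\[
\|\Delta v\|_{L^2}+\|\Delta\tilde w\|_{L^2}\le C\|\Delta\tilde v\|_{L^2}
\]
along the graph of every member of $\sC$.

For $K^0$, the map $v\mapsto\tilde v$ is multiplication by square matrices that are uniformly bounded below, so it is onto. Apply Lemma \ref{cont} along $A^\alpha=K^0+\alpha(A-K^0)$, both on $L^2(\sF_a)^p$ and on $\mH$. It shows that $v\mapsto\tilde v$ is bijective for every $A\in\sC$. The transformed graph is therefore the graph of a Lipschitz coefficient, and \eqref{bridge} gives \eqref{mono}.
\end{proof}

In general $\tilde x(0)$ depends on $\tilde y(0)$ even if $x(0)$ is prescribed. So initial couplings of the kind studied in \cite{Yu,Wu} arise naturally in the normal form.

\section{Application to constrained linear-quadratic feedback with a lag}

Consider the state equation $\dif x=-u\,\dif t+\sigma(t)\dif B$ with cost $\frac12\mE\int_0^T(L_2|x|^2+L_1^{-1}|u|^2)\dif t$, where $L_1,L_2>0$ and $u(t)$ lies in a closed convex set that may depend on $(t,\omega)$. In the Hamiltonian system, $u(t)$ is the projection of $L_1y(t)$ on this set. Suppose that this rule is executed with a lag $\theta$ for which it does not compensate. This leads to
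\begin{equation}\label{lagsys}
\dif x=-u(t-\theta)\dif t+\sigma(t)\dif B,\qquad u(t)=\chi(t,y(t)),\qquad\dif y=-g(t,x(t))\dif t+z\,\dif B,
\end{equation}
with the initial data and $y(T)$ given. Let $\sC_T$ be the class of all such systems with
\begin{equation}\label{coco}
\mE\langle\Delta\chi,\Delta y\rangle\ge L_1^{-1}\mE|\Delta\chi|^2,\qquad\mE\langle\Delta g,\Delta x\rangle\ge L_2^{-1}\mE|\Delta g|^2 .
\end{equation}
It satisfies Assumption 1. It contains the projected rule above whenever the constraint has an adapted square-integrable selection. The sharpness below refers to the whole class \eqref{coco}, not to projections alone.

\begin{thm}\label{lag}
If $\theta\sqrt{L_1L_2}\le2$, then $\sC_T$ is well posed for every $T\ge\theta$. If $\theta\sqrt{L_1L_2}>2$, then for all sufficiently large $T$ some member of $\sC_T$ has more than one solution, and some member, with suitable forcing terms, has none.
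\end{thm}

\begin{proof}
{\bf Step 1.} Let $\theta\sqrt{L_1L_2}\le2$. For two solutions put $\hat u=\Delta\chi$ and $\hat g=\Delta g$. Up to terms of norm at most $C\|\hat\gamma\|$, we have $\Delta x(t)=-\int_0^{(t-\theta)^+}\hat u\,\dif s$ and $\Delta y(t)=\mE_t\int_t^T\hat g\,\dif s$. By \eqref{coco} and Fubini's theorem,
\[
\frac{\|\hat u\|^2}{L_1}+\frac{\|\hat g\|^2}{L_2}\le\mE\int_0^T\Big\langle\hat g(t),\int_{(t-\theta)^+}^t\hat u(s)\dif s\Big\rangle\dif t+C\|\hat\gamma\|(\|\hat u\|+\|\hat g\|).
\]
Convolution with $1_{[0,\theta]}$ is compact on $L^2(0,T)$, so its norm $\vartheta$ is attained. The Fourier transform of $1_{[0,\theta]}$ has modulus less than $\theta$ away from the origin, so $\vartheta<\theta$. The first term on the right is thus at most $\frac12\vartheta\sqrt{L_1L_2}$ times the left side, and this factor is less than one. Hence $\kappa<\infty$, and Theorem \ref{main} applies.

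\medskip\noindent{\bf Step 2.} Let $\theta\sqrt{L_1L_2}>2$ and $T\ge10\theta$. We construct nonzero deterministic $\mR^4$-valued functions with $x'=-u(\cdot-\theta)$, $y'=-g$, $x(0)=0$ and $y(T)=0$, such that
\[
h_1:=\langle u,y\rangle-|u|^2/L_1\ge0,\qquad h_2:=\langle g,x\rangle-|g|^2/L_2\ge0\quad\text{a.e.}
\]
Write $\mR^4=\mathbb C\oplus\mR\oplus\mR$. Each $h_i$ is the sum of the contributions of the three components.

In the first component take
\[
x=\rho(t)e^{i\nu t},\qquad y=\sqrt{L_2/L_1}\,\rho(t)e^{i\nu(t+\theta/2)},\qquad u=-x'(\cdot+\theta),\qquad g=-y'.
\]
For $\rho\equiv1$, a direct computation gives
\[
h_1=h_2=\frac\nu{L_1}\Big(\sqrt{L_1L_2}\,\sin\frac{\nu\theta}2-\nu\Big).
\]
Fix a small $\nu>0$ for which this is positive. Now let $\rho=\epsilon\,\psi(t)e^{\lambda\min(t,T-t)}$, where $\psi=1$ on $[3\theta,T-2\theta]$, $\psi=0$ outside $[2\theta,T-\theta]$, and $\psi$ is linear in between. Put
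\[
I_1=[\theta,3\theta]\cup[T-3\theta,T-2\theta],\qquad I_2=[2\theta,3\theta]\cup[T-2\theta,T-\theta],
\]
and $I_0=[T/2,T/2+\theta]$. For a fixed small $\lambda>0$, this component has $h_i\ge0$ outside $I_i$, $h_i\ge-C\epsilon^2$ on $I_i$, and $h_i\ge c\,\epsilon^2e^{\lambda T}$ on $I_0$. The constants do not depend on $\epsilon$ or $T$.

In the second component take $x(0)=0$, $y(0)=1$, $u=s$ on $[0,3\theta]$ and $g=-s^2$ on $[2\theta,3\theta]$. On $I_0$ let $g$ be the constant that brings $y$ to zero. In the third component take $x(0)=0$, $y(T)=0$, $u=-1/\theta$ on $I_0$, $u=s^2$ on $[T-3\theta,T-2\theta]$ and $g=s$ on $[T-2\theta,T-\theta]$. In both, $u$ and $g$ vanish elsewhere.

Fix a small $s>0$. Together these two components contribute $h_i\ge c>0$ on $I_i$, $h_i\ge-C$ on $I_0$, and $h_i\ge0$ elsewhere, with constants independent of $T$. Choosing first $\epsilon$ small and then $T$ large makes both totals nonnegative.

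Embed $\mR^4$ isometrically in $L^2(\sF_0)^n$. The inequality $h_1\ge0$ says that $\|2u/L_1-y\|_{L^2}\le\|y\|_{L^2}$. So there is a linear contraction $C_t$ of rank at most one, measurable in $t$, with $C_ty(t)=2u(t)/L_1-y(t)$. The map $\chi(t,\cdot)=\frac{L_1}2(I+C_t)$ satisfies \eqref{coco} and sends $y(t)$ to $u(t)$. Define $g(t,\cdot)$ in the same way. The homogeneous system \eqref{lagsys} then has a nonzero solution with $z=0$. Thus statement (2) of Theorem \ref{main} fails, and hence so does statement (1).
\end{proof}

\section{Appendix}

\subsection{Gram matrices of increments}

\begin{lem}\label{gram}
Under Assumption 1, the following hold for a.e.\ $a$. Here $N=p+p'$, and $H$ is a separable Hilbert space of dimension at least $N$.
\begin{itemize}
\item[(1)] The sets $\sK_a(\cdot)$ are convex. They are stable under direct sums and under compressions $K\mapsto V^*KV$ by isometries $V$.
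\item[(2)] Suppose $F:H^p\to H^{p'}$ satisfies $q_{a,j}[v-v',F(v)-F(v')]\ge0$ for all $j,v,v'$. Then $\Gr(v-v',F(v)-F(v'))\in\Gamma_a$ for all $v,v'$.
\item[(3)] $\Gamma_a$ is a closed convex cone, measurable in $a$. There is a Borel choice of matrices $K^0_a\in\sK_a(\mR)$, and $K^0\in\sC$.
\item[(4)] For $(v,w)\in H^p\times H^{p'}$ there is $K\in\sK_a(H)$ with
\[
\|w-Kv\|^2\le(1+L^2)\sqrt N\,\dist(\Gr(v,w),\Gamma_a).
\]
It can be chosen measurably in $(a,v,w)$. For $v,w\in\mH$ this produces a linear member of $\sC$.
\end{itemize}
\end{lem}

\begin{proof}
(1) Convexity follows from Assumption 1(ii), and Gram matrices add under direct sums. For an isometry $V$,
\begin{equation}\label{compress}
q_{a,j}[V\xi,w]=q_{a,j}[\xi,V^*w]+q_{a,j}[0,(I-VV^*)w]\le q_{a,j}[\xi,V^*w],
\end{equation}
which gives the statement on compressions.

(2) Choose an isometry $V:\mR^N\to H$ whose range contains the components of $v-v'$ and $F(v)-F(v')$. By \eqref{compress}, the map $F_0(\xi)=V^*F(v'+V\xi)$ satisfies the same inequalities as $F$. By Jensen's inequality, so do its mollifications. Their Jacobians therefore lie in the compact convex set $\sK_a(\mR^N)$. Average the Jacobians over the segment from $0$ to $V^*(v-v')$ and pass to a subsequential limit. We obtain $K\in\sK_a(\mR^N)$ with $KV^*(v-v')=V^*(F(v)-F(v'))$.

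(3) By Assumption 1(iii) and the proof of (2), $\sK_a(\mR^N)$ is not empty. By compression, neither is $\sK_a(\mR)$. These compact sets have Borel graphs in $a$. The measurable selection theorem gives $K^0$ and the measurability of $\Gamma_a$. Multiplication by $K^0_a$ on any Hilbert space is a direct sum of copies of $K^0_a$, so $K^0\in\sC$. Compactness of $\sK_a(\mR^N)$ shows that $\Gamma_a$ is closed. Applying (2) to a direct sum on $\mR^{2N}$ shows that it is convex.

(4) Let $M=\Gr(v,w)$ and let $M'$ be the nearest point of $\Gamma_a$. By polar decomposition, there is an isometry $V:\mR^N\to H$ which maps the columns of $M^{1/2}$ to the components of $(v,w)$. Let $(v',w')$ be the image of the columns of $M'^{1/2}$.

Two families in $\mR^N$ with the same Gram matrix differ by an orthogonal map. Hence some $K'\in\sK_a(\mR^N)$ maps $V^*v'$ to $V^*w'$. Put
\[
K=VK'V^*+K^0_a(I-VV^*)\in\sK_a(H).
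\]
Then $Kv'=w'$. The Powers--St\o rmer inequality \cite{PS} states that $|M^{1/2}-M'^{1/2}|^2$ is at most the trace norm of $M-M'$. Therefore
\[
\|w-Kv\|^2\le(1+L^2)\|(v,w)-(v',w')\|^2\le(1+L^2)\sqrt N\,|M-M'| .
\]
The matrix $K'$ is chosen by measurable selection. The isometry $V$ is chosen by the Gram--Schmidt procedure, completed if necessary from $N$ fixed orthonormal vectors. For $H=L^2(\sF_a)$ we take these vectors in $L^2(\sF_0)$, which gives the last assertion.
\end{proof}

\subsection{Finite-dimensional approximation}

The next lemma says that $KG$ is quasidiagonal in the sense of Halmos \cite{Hal}. The projections are a variant of the toy Fock space approximation \cite{Att}, modified so that they commute with both delay and anticipation.

\begin{lem}\label{qd}
Let $K$ be a bounded, deterministic Borel matrix function. There are finite rank orthogonal projections $P_h$ on $\mH$ such that $P_h\to I$ strongly and $\|P_hKG-KGP_h\|\to0$ as $h\to0$.
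\end{lem}

\begin{proof}
We use the Wiener--It\^o expansion. A variable $\xi\in L^2(\sF_T)$ corresponds isometrically to kernels $\xi({\bf s})$, where ${\bf s}=(s_1<\dots<s_k)\subset(0,T)$ and $k\ge0$. They take values in $L^2(\sF_0)\otimes(\mR^{2d})^{\otimes k}$. An adapted process corresponds to kernels $\varphi({\bf s},t)$ with $s_k<t\le T$; for $k=0$, $t$ ranges over $[-\theta,T]$.

Choose a $\theta$-periodic, locally finite partition of $\mR$ into intervals of length at most $h$, with $0$ and $T$ among the endpoints. We call these intervals cells. Two times are \emph{related} if their cells coincide modulo $\theta$. An increasing tuple is \emph{good} if no two consecutive entries are related. Entries of a good tuple lie in distinct cells, so the good tuples, over all $k$, form a finite union of products of cells.

Split each cell, again $\theta$-periodically, into finitely many Borel sets on each of which $K$ oscillates by at most $h$. Define $P_h$ on kernels by three commuting operations:
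\begin{itemize}
\item multiply by the indicator of the good tuples, ${\bf s}$ for variables and $({\bf s},t)$ for processes;
\item average each time variable over the Borel sets just chosen;
\item in $L^2(\sF_0)$, take the conditional expectation given dyadic roundings of $\eta^0$ and $\eta^1$ of precision $h$.
\end{itemize}
This is an orthogonal projection of finite rank. For each $k$, the tuples that are not good have measure $O(h)$. Hence $P_h\to I$ strongly.

Call a bounded operator \emph{admissible} if its commutator with $P_h$ tends to zero in norm. Sums, products and adjoints of admissible operators are admissible. Multiplication by $K$ is admissible by construction. The following operators commute with $P_h$ exactly:
\begin{itemize}
\item the restrictions to $[-\theta,0)$ and to $[0,T]$;
\item $\mE_0$, $\mE^c$ and $\bar\mE$, which for each $k$ act only on the values of the kernels;
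\item the It\^o integral $\mathcal I$, which regards $({\bf s},t)$ as a tuple of length $k+1$;
\item the delay $\mathcal D\varphi({\bf s},t)=\varphi({\bf s},t-\theta)$, where kernels are extended by zero.
\end{itemize}
For the last one, note that shifting $t$ by $\theta$ does not change whether it is related to $s_k$. So a good product of cells is shifted either onto a good product of cells or entirely out of the domain of the kernels. The adjoint of the delay is the anticipation $\mathcal D^*\varphi(t)=\mE_t\varphi(t+\theta)$.

Next consider $\mathcal V\varphi(t)=\int_0^t\varphi\,\dif r$ and $\mathcal T\varphi=\int_0^T\varphi\,\dif r$. With $s_0=0$,
\[
\mathcal V\varphi({\bf s},t)=\int_{s_k}^t\varphi({\bf s},r)\dif r,\qquad\mathcal T\varphi({\bf s})=\int_{s_k}^T\varphi({\bf s},r)\dif r .
\]
Delete from these integral kernels all points at which two of the times $s_k,r,t$ that occur are related. For each ${\bf s}$ the deleted set has measure $O(h)$, uniformly in ${\bf s}$. By the Hilbert--Schmidt bound, both operators change by $O(\sqrt h)$ in norm.

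The remaining integral kernels are constant on products of cells. Where they do not vanish, the tuples ${\bf s}$, $({\bf s},r)$ and, for $\mathcal V$, $({\bf s},t)$ are either all good or all not good. The modified operators therefore commute with $P_h$. Thus $\mathcal V$ and $\mathcal T$ are admissible.

Finally, $\mathcal T^*\xi(t)=\mE_t\xi$ and $\mathcal V^*\varphi(t)=\mE_t\int_t^T\varphi\,\dif r$. On $[0,T]$ we have
\begin{align*}
x&=\mathcal T^*(x(0)+\mathcal I\sigma)+\mathcal Vb,& x(T)&=x(0)+\mathcal I\sigma+\mathcal Tb,\\
y&=\mathcal T^*y(T)-\mathcal V^*f,& y(0)&=\mE_0(y(T)-\mathcal Tf),\\
z&=\mathcal I^*(y(T)-\mathcal Tf).
\end{align*}
Every entry of $Gw$ is obtained from these and from the entries of $w$ by the operators listed above. Hence $G$ is admissible, and so is $KG$.
\end{proof}

\end{document}
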